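\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\LC}{\mathcal L}
\newcommand{\EC}{\mathcal E}
\newcommand{\Ing}{\operatorname{Ing}}

\begin{document}
\title{Entropy functions and log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether log-concave densities obey linear information inequalities that fail for general densities. They do, whenever the lengths of the random vectors are bounded. For each bound $d$, the closed convex cone generated by the entropy functions of $n$ jointly log-concave vectors of length at most $d$ lies between the corresponding Gaussian cone and the cone of all differential entropy functions. Both inclusions are strict exactly when $n\ge4$. For scalar variables, the log-concave cone contains a matroid if and only if the matroid is representable over the reals. Underlying these results is the inequality $I(X;Y|Z)+I(X;Z|Y)+I(Y;Z|X)\ge c\min\{1,I(X;Y)\}$ for log-concave triples, where $c>0$ depends only on the dimension.
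\end{abstract}

\section{Introduction}

Fix a ground set $\N=\{1,\ldots,n\}$ and random vectors $X_1,\ldots,X_n$ with a joint density. Their \emph{entropy function} assigns to each $\alpha\subseteq\N$ the differential entropy $h(X_\alpha)$ of $X_\alpha=(X_i,i\in\alpha)$. A Gaussian density with covariance $K$ has $h(X_\alpha)=\frac12\log|2\pi eK_\alpha|$, so linear inequalities for Gaussian entropy functions are determinant inequalities. Chan, Guo and Yeung \cite{CGY} bounded the cone of these functions from both sides.
\begin{enumerate}
\item It contains the rank function of every matroid that is representable over $\R$.
\item It is contained in the cone of all differential entropy functions, with equality for $n\le3$. This larger cone is the same for scalars as for vectors.
\end{enumerate}

The passage from vectors to scalars in \cite{CGY} uses quantisation and mixing with a rare event. Both operations destroy log-concavity, a property which Gaussian densities share with uniform densities on convex bodies. This suggests a question. \emph{How much of the entropy cone is generated by log-concave densities?} Equivalently, do they satisfy linear information inequalities of their own?

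The closest earlier work is that of Bobkov and Madiman \cite{BM}, who compared the entropy of a log-concave vector with that of a Gaussian up to an additive error. Such a comparison does not by itself restrict the cone, because it says nothing about the direction of an entropy function smaller than the error. The sharp inequalities of Boege and Bouthat \cite{BB} and of Sendov and Yuan \cite{SY}, which continue \cite{HJ}, concern Gaussian variables. We know of no earlier homogeneous linear inequality in the entropies $h(X_\alpha)$ that holds for all log-concave densities on $\R^n$ and fails in general.

We prove that such inequalities exist precisely when $n\ge4$, for scalars and for vectors of any bounded length. The log-concave cone is therefore a new outer bound for the Gaussian cone. It differs from the Gaussian cone for $n\ge4$, but the two contain the same matroids, and we determine these. Our constants depend on the lengths, and the case of unbounded lengths is not settled here.

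\section{Log-concave entropy functions}

A \emph{rank function} is a real function on the subsets of $\N$. Logarithms are natural, which makes no difference to the cones.

\begin{definition}[Log-concave and Gaussian cones]
Let $\Lambda_{d,n}$ be the set of entropy functions of tuples $(X_1,\ldots,X_n)$ with a log-concave joint density, where each $X_i$ has length at most $d$. Let $\LC_{d,n}$ be the smallest closed convex cone containing $\Lambda_{d,n}$. Define $\G_{d,n}$ in the same way from Gaussian densities, and $\EC_n$ from arbitrary densities with finite entropies and vectors of any length.
\end{definition}

Clearly,
\begin{equation}\label{eq:chain}
\G_{d,n}\subseteq\LC_{d,n}\subseteq\EC_n .
\end{equation}
We use three results of \cite{CGY}.
\begin{itemize}
\item $\G_{1,n}=\EC_n$ for $n\le3$ (Proposition 1 there).
\item $\EC_n$ is generated by the closure $\overline\Gamma^*_n$ of the discrete entropy region together with the modular functions (Theorem 6 there, extending \cite{Chan}).
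\item Call $g$ \emph{v-representable} if $g(\alpha)=\dim\sum_{i\in\alpha}E_i$ for some real subspaces $E_i$. If their dimensions are at most $d$, then $g\in\G_{d,n}$, by the construction in Theorems 4 and 7 there.
\end{itemize}

\begin{definition}[Three information expressions]
Put
\begin{align*}
T(X_1,\ldots,X_k)&=\textstyle\sum_i h(X_i)-h(X_1,\ldots,X_k),\\
\Delta(X,Y,Z|U)&=I(X;Y|Z,U)+I(X;Z|Y,U)+I(Y;Z|X,U),\\
\Ing&=I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4)-I(X_1;X_2).
\end{align*}
The variable $U$ may be absent. A subscript $g$ means that an expression is evaluated on the rank function $g$.
\end{definition}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the total dimension and may change from line to line. The following facts about a log-concave density $p$ of a vector $W$ in $\R^D$ are standard.
\begin{itemize}
\item[(F1)] Integrating some variables out of a log-concave function gives a log-concave function. Moreover, if $0<\lambda<1$ and nonnegative functions satisfy $f(\lambda y+(1-\lambda)y')\ge f_1(y)^\lambda f_2(y')^{1-\lambda}$ for all $y,y'$, then $\int f\ge(\int f_1)^\lambda(\int f_2)^{1-\lambda}$. This is the Pr\'ekopa--Leindler inequality \cite{Prekopa}.
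\item[(F2)] $p(EW)\ge e^{-h(W)}\ge e^{-D}\|p\|_\infty$. The first inequality is Jensen's and the second is in \cite{BM}.
\item[(F3)] The log-concave laws with zero mean and identity covariance form a weakly compact set, on which $h$ is continuous. Indeed, along a weakly convergent sequence the densities converge almost everywhere and eventually have a common exponential bound \cite{CS}.
\end{itemize}
By (F1) and (F3), replacing a log-concave tuple by the Gaussian tuple with the same covariance changes each $h(X_\alpha)$ by at most $C$. We call this the \emph{Gaussian comparison}.

\begin{lemma}[Ingleton's inequality up to a constant]\label{lem:ing}
Every log-concave tuple $(X_1,\ldots,X_4)$ satisfies $\Ing\ge-C$.
\end{lemma}
\begin{IEEEproof}
By the Gaussian comparison we may assume that the tuple is Gaussian. The scalar case is in \cite{HJ}. In general we use the inequality $\Ing+\Delta(X_1,X_2,X_5)\ge0$ of \cite{MMRV}. It holds on $\EC_5$ because its left side vanishes on modular functions. Let $X_5$ be $X_1$ plus independent Gaussian noise of covariance $\operatorname{Cov}(X_1|X_2)$. Then $I(X_2;X_5|X_1)=0$. Each of the other two terms of $\Delta$ is at most $\frac12\log2$ times the length of $X_1$.
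\end{IEEEproof}

\section{An inequality for three variables}

\begin{thm}[Three-variable inequality]\label{thm:main}
If $(X,Y,Z,U)$ has a log-concave density on $\R^D$, then
\begin{equation}\label{eq:main}
\Delta(X,Y,Z|U)\ge c\,\min\{1,I(X;Y|U)\},
\end{equation}
where $c>0$ depends only on $D$.
\end{thm}

For three copies of one fair bit, $\Delta=0$ and $I(X;Y)=\log2$. Adding a little independent Gaussian noise shows that \eqref{eq:main} fails for smooth positive densities. Noisy copies of one Gaussian variable show that the minimum with $1$ cannot be removed.

That $\Delta=0$ forces independence is an instance of the intersection property, which is known under connectedness assumptions on the support \cite{Peters}. The difficulty is to get a linear bound near independence, where the information might be carried by a rare event. We first show that log-concavity rules this out. We then treat the remaining laws by compactness, and finally introduce $U$.

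\begin{proposition}[Tail of the information density]\label{prop:tail}
Let $(X,Y)$ have a log-concave density $p$ on $\R^D$ with marginals $p_1,p_2$, and suppose $I(X;Y)\le1$. Let $\ell(x,y)=\log\frac{p(x,y)}{p_1(x)p_2(y)}$. Then
\[
P(\ell>k)\le Ck^{-3}P(|\ell|\ge1)\qquad\text{for all }k\ge1 .
\]
\end{proposition}
\begin{IEEEproof}
Write $\epsilon=P(|\ell|\ge1)$. Take the mean to be zero and $p$ to be upper semicontinuous. By (F2), each $f\in\{p,p_1,p_2\}$ satisfies
\begin{equation}\label{eq:inward}
f(\rho z)\ge e^{-D}f(z),\qquad 0\le\rho\le1 .
\end{equation}
For almost every $z=(x,y)$ in the support we can define
\begin{gather*}
s=\max\{t\in[0,1]:p((1+t)z)\ge p(z)/e\}>0,\\
a=-x\cdot\nabla\log p_1(x),\qquad b=-y\cdot\nabla\log p_2(y).
\end{gather*}
By log-concavity, for all real $t$,
\begin{equation}\label{eq:tangent}
p_1((1+t)x)\le e^{-ta}p_1(x),\qquad p_2((1+t)y)\le e^{-tb}p_2(y).
\end{equation}
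In polar coordinates, $P$ is a mixture of measures on rays from the origin. On the ray $\{\rho z:\rho>0\}$ the measure has density proportional to
\[
\pi(\rho)=\rho^{D-1}p(\rho z)/p(z).
\]

\emph{Step 1.} We claim that there is $C_1=C_1(D)\ge1$ such that, for every $\kappa\ge1$ and all $k\ge k_0(\kappa,D)$,
\begin{equation}\label{eq:slow}
P\Big(\ell>3k,\ \max\{as,bs\}\le\frac{k}{2\kappa}\Big)\le\frac{C_1}{\kappa}P(\ell>k).
\end{equation}

First consider a point with $s\ge s_0:=1/(2\kappa)$. Put $z^+=(1+s_0)z$ and $\theta=s_0/(1+s_0)$, so that $z=(1-\theta)z^+$. From
\[
e\,p(z^+)\ge p(z)\ge p(z^+)^{1-\theta}p(0)^\theta
\]
and (F2) we get $p(z^+)\ge\gamma\|p\|_\infty$ with $\gamma=e^{-1/\theta-D}$. Hence, for all $w$,
\[
p(x,y+\theta w)\ge\min\{p(z^+),p(0,w)\}\ge\gamma\,p(0,w).
\]
Integration gives $p_1(x)\ge\gamma\theta^Dp_1(0)$, and likewise $p_2(y)\ge\gamma\theta^Dp_2(0)$. By (F2),
\[
\ell(z)\le I(X;Y)+D-2\log(\gamma\theta^D).
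\]
So if $k_0$ is large enough, every point $z$ of the event in \eqref{eq:slow} has $\kappa s<1/2$. We also take $k_0\ge D$.

For such a point and $0\le t\le\kappa s$, \eqref{eq:inward} and \eqref{eq:tangent} give
\[
\ell((1-t)z)\ge\ell(z)-D-t(a+b)>k .
\]
Thus the part of the ray on which $\ell>k$ has $\pi$-mass at least $(2e)^{-D}\kappa s$. On the other hand, $p((1+t)z)\le e^{D+1-t/s}p(z)$ for $t\ge0$. This follows from \eqref{eq:inward} when $t\le s$, and from log-concavity and the maximality of $s$ when $t>s$. So the part of the ray beyond $z$ has $\pi$-mass at most $Cs$. Letting $z$ approach the innermost point of the event on each ray proves \eqref{eq:slow}.

\emph{Step 2.} Let $v_0=4D+8$. Let $R$ be the set of points $z$ such that $a\ge2v_0$ and
\[
p((1+\tau)z)\ge e^{-a\tau/2}p(z)\qquad\text{for }0\le\tau\le v_0/a .
\]
We claim that $P(R)\le C\epsilon$.

Points with $\ell\le-1$ contribute at most $\epsilon$. If $z\in R$ and $\ell(z)>-1$, then for $v_0/(2a)\le\tau\le v_0/a$ we have, by \eqref{eq:tangent} for $p_1$ and \eqref{eq:inward} for $p_2$,
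\[
\ell((1+\tau)z)\ge\ell(z)-a\tau/2+a\tau-D\ge1 .
\]
On the segment $1\le\rho\le1+v_0/a$, the density $\pi$ lies between $e^{-v_0/2}$ and $(3e/2)^D$. So $z$ belongs to a segment of its ray in which $\{\ell\ge1\}$ carries at least a fraction $c$ of the mass. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence, on each ray, the union of these segments has at most $2/c$ times the mass of $\{\ell\ge1\}$. This proves the claim.

\emph{Step 3.} We claim that, for $v\ge2v_0$,
\begin{equation}\label{eq:fast}
P(as>v)\le Ce^{-v/8}P(R).
\end{equation}

Condition on $X=x$. Since $s\le1$, we may assume that $t:=v/a$ lies in $(0,1)$. Put
\[
\mu_\tau(y)=p((1+\tau)x,(1+\tau)y)/p_1(x),
\]
so that $\mu=\mu_0$ is the conditional density of $Y$. We also write $\mu$ for the conditional law. The event $\{as>v\}$ is contained in $S=\{y:e\mu_t(y)\ge\mu(y)>0\}$, and we may assume $\mu(S)>0$. By \eqref{eq:tangent}, $\int\mu_t\le e^{-v}$, and therefore $\mu(S)\le e^{1-v}$.

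Define
\[
m(\beta)=\int\min\{\mu,e^\beta\mu_{t/2}\}\,dy,\qquad m_0(\beta)=\mu\{e^\beta\mu_{t/2}\ge\mu\}.
\]
By (F1), $m$ is log-concave, and its right derivative is $m-m_0$. So $m_0/m$ is nondecreasing. Log-concavity of $p$ along rays gives
\[
\mu(S)\le m_0(1),\qquad m_0(v/4)\le P(R\,|\,X=x).
\]
It remains to show that $m_0(v/4)\ge ce^{v/8}\mu(S)$.

Suppose first that $m_0(v/4)\le m(v/4)/2$. Then $\log m$ has slope at least $1/2$ on $[1,v/4]$, and so
\[
m_0(v/4)\ge m_0(1)\frac{m(v/4)}{m(1)}\ge e^{v/8-1/2}\mu(S).
\]

Otherwise it suffices to bound $m(v/4)$ from below. By (F2) and Markov's inequality, $B=\{\mu\ge e^{-2D}\|\mu\|_\infty\}$ has $\mu(B)\ge1/2$. Let $\lambda=(1+t)/(2+t)\in[\frac12,\frac23]$. For $y\in S$ and $y'\in B$, put $y''=\lambda y+(1-\lambda)y'$. The point $(1+t/2)(x,y'')$ is the midpoint of $(1+t)(x,y)$ and $(x,y')$. Hence
\[
\mu_{t/2}(y'')\ge\sqrt{\mu_t(y)\mu(y')}\ge e^{-1-D}\mu(y)^\lambda\mu(y')^{1-\lambda}.
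\]
As $v/4\ge D+1$, the integrand of $m(v/4)$ at $y''$ is at least $\mu(y)^\lambda\mu(y')^{1-\lambda}$. The Pr\'ekopa--Leindler inequality now gives
\[
m(v/4)\ge\mu(S)^\lambda\mu(B)^{1-\lambda}\ge\tfrac12\mu(S)^{2/3}\ge\tfrac12e^{(v-1)/3}\mu(S).
\]
This proves \eqref{eq:fast}.

\emph{Step 4.} Steps 2 and 3 apply equally to $bs$. Taking $\kappa=54C_1$ in \eqref{eq:slow}, we find $k_1=k_1(D)\ge1$ such that
\[
P(\ell>3k)\le\tfrac1{54}P(\ell>k)+Ce^{-ck}\epsilon\qquad\text{for }k\ge k_1 .
\]
Thus $\psi(k)=k^3P(\ell>k)$ satisfies $\psi(3k)\le\psi(k)/2+C\epsilon$ for $k\ge k_1$. Since $\psi\le(3k_1)^3\epsilon$ on $[1,3k_1]$, induction gives $\psi\le C\epsilon$ on $[1,\infty)$.
\end{IEEEproof}

\begin{proposition}[Conditioning near independence]\label{prop:near}
For every $\eta>0$ there is $\epsilon=\epsilon(\eta,D)>0$ with the following property. If $(X_1,X_2,X_3)$ is log-concave in $\R^D$ and $T=T(X_1,X_2,X_3)\le\epsilon$, then
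\[
I(X_1;X_2)\le I(X_1;X_2|X_3)+\eta T .
\]
\end{proposition}
\begin{IEEEproof}
Assume $T\le1$ and let $Q$ be the product of the three marginal laws. Let $L_{ij}=e^{\ell_{ij}}$ be the likelihood ratio of the pair $(X_i,X_j)$ with respect to $Q$. Relative entropy dominates squared Hellinger distance, so
\[
T\ge I(X_i;X_j)\ge E_Q\big(\sqrt{L_{ij}}-1\big)^2\ge(1-e^{-1/2})^2P(|\ell_{ij}|\ge1).
\]
Let $A\ge1$ and $G_{ij}=\min\{L_{ij},e^A\}-1$. Then $E_QG_{ij}^2\le4e^AT$. By Proposition \ref{prop:tail},
\[
E\log(1+G_{ij})=I(X_i;X_j)-E(\ell_{ij}-A)_+\ge I(X_i;X_j)-CA^{-2}T .
\]

The conditional mean of $G_{ij}$ under $Q$, given either argument, lies in $[-1,0]$. Hence $E_Q[G_{ij}G_{jk}]\le-E_QG_{ij}$ for distinct $i,j,k$. When the product below is expanded, its linear and quadratic terms therefore have a nonpositive sum. Two applications of the Cauchy--Schwarz inequality to the cubic term give
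\[
E_Q\prod_{i<j}(1+G_{ij})\le1+E_Q[G_{12}G_{13}G_{23}]\le1+(4e^AT)^{3/2}.
\]
Since $T$ is the relative entropy of the joint law with respect to $Q$, we have $T\ge E\log f-\log E_Qf$ for $f=\prod_{i<j}(1+G_{ij})$. Consequently,
\[
I(X_1;X_2)-I(X_1;X_2|X_3)=\sum_{i<j}I(X_i;X_j)-T\le CA^{-2}T+(4e^AT)^{3/2}.
\]
Choose first $A$ large and then $\epsilon$ small.
\end{IEEEproof}

In the next proposition the covariance may degenerate, so we let the coordinate subspaces move along with the law.

\begin{proposition}[Qualitative form]\label{prop:qual}
If $\Delta(X,Y,Z)\to0$ along a sequence of log-concave triples in $\R^D$, then $I(X;Y)\to0$.
\end{proposition}
\begin{IEEEproof}
It is enough to prove this along a subsequence of any given subsequence, so we may fix the three lengths. Apply an affine map that sends $(X,Y,Z)$ to a vector $W$ with zero mean and identity covariance. Let $F_1,F_2,F_3$ be the images of the three coordinate subspaces under its linear part. For a subspace $F$, let $h_F$ be $h(W)$ minus the entropy of the orthogonal projection of $W$ onto $F^\perp$. Then
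\begin{equation}\label{eq:angle}
I(X;Y|Z)=h_{F_1+F_2}-h_{F_1}-h_{F_2}-\log J,
\end{equation}
where $J\in(0,1]$ is the Jacobian of the addition map $F_1\oplus F_2\to F_1+F_2$. The other two terms of $\Delta$ have similar expressions.

By (F3), the numbers $h_F$ are bounded, so the three Jacobians stay away from zero. Pass to a subsequence along which the law of $W$ and the subspaces converge, and use the same letters for the limits. The limiting subspaces intersect pairwise in $\{0\}$. By (F3) and \eqref{eq:angle}, the components of $W$ in $F_i$ and $F_j$ are independent given its component in $(F_i+F_j)^\perp$.

Choose the density $p$ of $W$ to be positive and continuous on an open convex set $\Omega$, and zero elsewhere. For $i\ne j$,
\begin{equation}\label{eq:rect}
p(w)\,p(w+u+v)=p(w+u)\,p(w+v)
\end{equation}
for almost all $(w,u,v)\in\R^D\times F_i\times F_j$. In fact \eqref{eq:rect} holds everywhere. If one side is positive at some triple, then the other is positive at almost all nearby triples. By convexity all four points then lie in $\Omega$, and continuity applies.

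Fix $w\in\Omega$. We claim that, for all $u_i\in F_i$,
\begin{equation}\label{eq:product}
p(w)^2p(w+u_1+u_2+u_3)=p(w+u_1)\,p(w+u_2)\,p(w+u_3).
\end{equation}
If some $w+u_i$ lies in $\Omega$, this follows from \eqref{eq:rect} applied at $w+u_i$ and at $w$. So it suffices to show that $w+u_1+u_2+u_3\in\Omega$ implies $w+u_1\in\Omega$. Choose $\delta>0$ such that $\Omega$ contains the $\delta$-neighbourhood of the segment from $w$ to $w+u_1+u_2+u_3$. Suppose that $t\in[0,1]$ and $w+tu_1\in\Omega$. Then \eqref{eq:product} for $(tu_1,tu_2,tu_3)$ shows that $w+tu_2\in\Omega$. Hence \eqref{eq:product} holds for $(t'u_1,tu_2,tu_3)$, and shows that $w+t'u_1\in\Omega$ whenever $|t'-t|\,\|u_1\|<\delta$. Finitely many such steps lead from $t=0$ to $t=1$, which proves the claim.

If $u_1+u_2+u_3=0$, then \eqref{eq:product} gives $\prod_ip(w+tu_i)=p(w)^3$ for every $t$. As $p$ is bounded and vanishes at infinity, all $u_i$ are zero. Thus $\R^D=F_1\oplus F_2\oplus F_3$, and by \eqref{eq:product} the three components of $W$ are independent. Since the sum is direct, the components along the sequence converge in law to those of the limit. By (F3), $I(X;Y)\to0$.
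\end{IEEEproof}

\begin{lemma}[Averaging over a condition]\label{lem:cond}
Let $(X,Y,U)$ be log-concave and let $F(u)=I(X;Y|U=u)$. Then
\[
E\min\{1,F(U)\}\ge c\min\{1,EF(U)\}.
\]
\end{lemma}
\begin{IEEEproof}
Let $U$ have mean zero and density $q$ on $\R^m$. For $u,u'$ in the interior of the support, with midpoint $\bar u$, put
\[
J(u,u')=\log\frac{q(\bar u)^2}{q(u)q(u')}.
\]
Let $V$ be one of $X$, $Y$ and $(X,Y)$, and let $k$ be its length. Write $p$ for the density of $(V,U)$ and $H(u)=h(V|U=u)$, and let $v'=E[V|U=u']$. By log-concavity, (F2) and Jensen's inequality,
\[
q(\bar u)\ge2^{-k}\sqrt{p(v',u')}\int\sqrt{p(v,u)}\,dv\ge2^{-k}\sqrt{q(u)q(u')}\;e^{(H(u)-H(u'))/2}.
\]
Interchanging $u$ and $u'$ and using all three choices of $V$, we obtain
\begin{equation}\label{eq:J}
|F(u)-F(u')|\le C+3J(u,u').
\end{equation}

Condition on the direction $\omega$ of $U$. The radius then has a log-concave density $\pi(r)\propto r^{m-1}q(r\omega)$. Let $\Pi$ be its distribution function and put $\xi=\log(\Pi/(1-\Pi))$. The variable $\xi$ is logistic, so its density lies between $e^{-|\xi|}/4$ and $e^{-|\xi|}$. By (F1), $\pi/\Pi$ is nonincreasing and $\pi/(1-\Pi)$ is nondecreasing. For $r<r'$ with midpoint $\bar r$, it follows that
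\[
J(r\omega,r'\omega)\le\log\frac{\pi(\bar r)^2}{\pi(r)\pi(r')}\le\xi(r')-\xi(r).
\]

Let $r_*$ be the median radius and write $q(r_*\omega)=e^{-K}q(0)$. Then $q(\rho r_*\omega)$ is at least $e^{-K\rho}q(0)$ for $0\le\rho\le1$, and at most this for $\rho\ge1$. Hence
\[
\int_0^1\rho^{m-1}e^{-K\rho}d\rho\le\int_1^\infty\rho^{m-1}e^{-K\rho}d\rho,
\]
which forces $K\le C$. With (F2) this gives $J(0,r_*\omega)\le C$. By \eqref{eq:J}, there is a constant $C_0$ such that on every ray
\begin{equation}\label{eq:lip}
|F(u)-F(u')|\le C_0+3|\xi-\xi'|,\qquad|F(u)-F(0)|\le C_0+3|\xi| .
\end{equation}

If $F(0)\ge C_0+4$, then $F\ge1$ whenever $|\xi|\le1$, and the lemma follows. Assume $F(0)<C_0+4$. On a given ray, let $b\in[0,\infty]$ be the infimum of $|\xi|$ over the points with $F>C_0+4$. Where $|\xi|<b$ we have $F\le(C_0+4)\min\{1,F\}$. Suppose $b$ is finite. By \eqref{eq:lip}, $F\ge1$ on a $\xi$-interval of length $2$ inside $[-b-2,b+2]$. Also by \eqref{eq:lip}, $F\le2C_0+4+3(|\xi|-b)$ wherever $|\xi|\ge b$. Therefore
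\[
E[F\,1_{|\xi|\ge b}\mid\omega]\le Ce^{-b}\le C\,P(F\ge1\mid\omega).
\]
Averaging over $\omega$ gives $EF\le C\,E\min\{1,F\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
First let $U$ be absent, and write $I=I(X;Y)$. Since $I(X;Z)\le I+I(X;Z|Y)$, we have
\[
T(X,Y,Z)=I+I(X;Z)+I(Y;Z|X)\le2I+\Delta .
\]
By Proposition \ref{prop:qual}, there is $\delta=\delta(D)>0$ such that $\Delta<\delta$ implies $T\le\epsilon(1/4,D)$. In that case Proposition \ref{prop:near} gives $I\le\Delta+(2I+\Delta)/4$, that is, $I\le5\Delta/2$. Otherwise $\Delta\ge\delta$. Either way \eqref{eq:main} holds.

In general, apply this to the conditional law given $U=u$, average over $u$, and use Lemma \ref{lem:cond}.
\end{IEEEproof}

\section{A new outer bound}

\begin{thm}[Strictness of both inclusions]\label{thm:strict}
Let $d\ge1$. If $n\le3$, then $\G_{d,n}=\LC_{d,n}=\EC_n$. If $n\ge4$, then
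\[
\G_{d,n}\subsetneq\LC_{d,n}\subsetneq\EC_n .
\]
\end{thm}

For the second inclusion we use the conditional inequality of Zhang and Yeung \cite{ZY}, which says that discrete entropy functions satisfy
\begin{equation}\label{eq:ZY}
I_g(3;4)=I_g(3;4|1)=0\quad\Longrightarrow\quad\Ing_g\ge0 .
\end{equation}
Kaced and Romashchenko \cite{KR} proved that \eqref{eq:ZY} fails at some point of the closure $\overline\Gamma^*_4$. For log-concave laws of bounded dimension it does pass to the closed cone.

\begin{proposition}\label{prop:ZY}
Every $g\in\LC_{d,4}$ satisfies \eqref{eq:ZY}.
\end{proposition}
\begin{IEEEproof}
We first repeat the argument of \cite{ZY} for $g\in\Lambda_{d,4}$, writing $p_\alpha$ for the marginal densities. Under the hypotheses of \eqref{eq:ZY},
\[
-\Ing=E\log\frac{p_{12}\,p_{13}\,p_{23}\,p_{14}\,p_{24}}{p_1p_2p_3p_4\,p_{123}\,p_{124}} .
\]
The expectation is unchanged if it is taken under the density $p_{123}p_{124}/p_{12}$. By Jensen's inequality it is at most
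\[
\log\int\frac{p_{13}p_{14}}{p_1}\cdot\frac{p_{23}p_{24}}{p_2\,p_3p_4}=0,
\]
because the first factor integrates over $x_1$ to $p_{34}=p_3p_4$.

Now put $S=I(X_3;X_4)+I(X_3;X_4|X_1)$ and $T=T(X_1,\ldots,X_4)$. We claim that for every $\eta>0$ there is $M$ such that
\begin{equation}\label{eq:eta}
\Ing+\eta T+MS\ge0\quad\text{on }\Lambda_{d,4}.
\end{equation}
Otherwise take a counterexample for each $M=1,2,\ldots$, with each $X_i$ normalised to zero mean and identity covariance. By Lemma \ref{lem:ing}, $T$ is bounded and $S\to0$. Since $\Ing<-\eta T$, Proposition \ref{prop:near} shows that $T$ stays away from zero. By the Gaussian comparison, the joint covariance matrices stay in a compact set of positive definite matrices. By (F3), a subsequence converges, with all its entropies, to a log-concave law with $S=0$ and $\Ing<0$. This contradicts the first paragraph.

Being linear, \eqref{eq:eta} holds on $\LC_{d,4}$. If $S_g=0$, let $\eta\to0$.
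\end{IEEEproof}

For the first inclusion we need a determinant inequality that some log-concave density violates.

\begin{proposition}\label{prop:gauss}
There is $C=C(d)$ such that every $g\in\G_{d,4}$ satisfies
\begin{equation}\label{eq:gauss}
I_g(1;2)\le C\,[\,I_g(1;2|3)+I_g(1;2|4)+I_g(1;2|3,4)+I_g(3;4)\,].
\end{equation}
Some $g\in\Lambda_{1,4}$ violates \eqref{eq:gauss} for every $C$.
\end{proposition}
\begin{IEEEproof}
Take a Gaussian tuple whose covariance has blocks $K_{ij}$, with each $K_{ii}$ an identity matrix. Let $\delta^2$ be the bracket in \eqref{eq:gauss}. If $\delta$ exceeds a fixed positive threshold, Lemma \ref{lem:ing} gives \eqref{eq:gauss}. For small $\delta$, the block $K_{34}$ and the three conditional cross-covariances of $X_1$ and $X_2$ are $O(\delta)$. Hence so are
\[
K_{12}-K_{13}K_{32},\qquad K_{12}-K_{14}K_{42},\qquad K_{12}-K_{13}K_{32}-K_{14}K_{42}.
\]
Subtracting the third matrix from the sum of the first two gives $K_{12}=O(\delta)$. So $I(X_1;X_2)=O(\delta^2)$, which proves \eqref{eq:gauss}.

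The counterexample is a smooth version of a four-point distribution of Mat\'u\v s (see \cite[Example 2.6]{BBS}). Let $\varphi$ be the standard normal density. Let $u,v\ge0$ be nonzero smooth functions with disjoint compact supports. Consider the density
\[
\big(1+\epsilon\,u(x_3)u(x_4)\sin x_1\big)\big(1+\epsilon\,v(x_3)v(x_4)\sin x_2\big)\prod_{i=1}^4\varphi(x_i),
\]
which is log-concave for small $\epsilon>0$. Plainly $I(X_3;X_4)=I(X_1;X_2|X_3,X_4)=0$. Once either $x_3$ or $x_4$ is fixed, one of the first two factors is identically $1$, so the other two terms of the bracket vanish too. Yet $E[\sin X_1\sin X_2]=0$, while $E\sin X_1$ and $E\sin X_2$ are positive. Thus $I(X_1;X_2)>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:strict}]
For $n\le3$, use \eqref{eq:chain} and $\G_{1,n}=\EC_n$. For $n=4$, the first inclusion is strict by Proposition \ref{prop:gauss}, and the second by Proposition \ref{prop:ZY} and \cite{KR}. For $n>4$, restriction to four elements maps each of the three cones onto its four-variable version, because one can always add independent Gaussian variables of entropy zero. So both inclusions remain strict.
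\end{IEEEproof}

The other outer bound in \cite{CGY} is generated by Gaussian vectors of all lengths, and it contains every v-representable function. The next result shows that $\LC_{1,4}$ excludes points which that bound admits.

\begin{thm}[An inequality for four scalars]\label{thm:scalar}
There is an absolute constant $C$ such that every log-concave density on $\R^4$ satisfies
\begin{equation}\label{eq:scalar}
I(X_1;X_2|X_4)\le C\,[\,\Delta(X_1,X_2,X_3|X_4)+T(X_1,X_2,X_3)\,].
\end{equation}
Some v-representable function violates \eqref{eq:scalar} for every $C$.
\end{thm}
\begin{IEEEproof}
Write $T=T(X_1,X_2,X_3)$. First let the variables be Gaussian with unit variances, and let $R$ be the covariance of the first three. Their precision matrix given $X_4$ has the form $R^{-1}+vv^\top$. Let $B=\mathrm{Id}+vv^\top$. The eigenvalues of $R$ lie in $[|R|/3,3]$, so
\[
\tfrac13B\preceq R^{-1}+vv^\top\preceq\tfrac3{|R|}B .
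\]
A Gaussian mutual information between two scalars, conditional or not, is half the logarithm of a ratio of two conditional variances. Replacing the precision matrix by $B$ therefore changes it by at most $\frac12\log(9/|R|)=T+\log3$.

For the precision matrix $B$, integrating out the third variable divides the rank-one part of the leading $2\times2$ block by $1+v_3^2$. Compared with conditioning on the third variable, this can only reduce the absolute correlation of the first two. Hence
\[
I(X_1;X_2|X_4)\le I(X_1;X_2|X_3,X_4)+2T+C_0
\]
with $C_0=2\log3$. By the Gaussian comparison, this holds for all log-concave densities with a larger $C_0$.

If $I(X_1;X_2|X_4)\le1$, then \eqref{eq:scalar} follows from Theorem \ref{thm:main}. Otherwise that theorem gives $C_0\le(C_0/c)\Delta$, and \eqref{eq:scalar} follows from the last display.

Finally, take the subspaces $\langle e_1\rangle$, $\langle e_2\rangle$, $\langle e_3\rangle$ and $\langle e_1-e_2,e_2-e_3\rangle$ of $\R^3$. The left side of \eqref{eq:scalar} equals $1$ and the bracket equals $0$.
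\end{IEEEproof}

\begin{remark}
Thus $\LC_{1,4}\ne\LC_{2,4}$, and the equivalence of scalars and vectors in \cite{CGY} has no log-concave analogue. The example also lies outside $\G_{1,4}$, so the inclusion asked about in \cite[Remark 1]{CGY} fails. We claim no priority for this Gaussian special case; compare the $4\times4$ inequalities of \cite{HJ,SY}.
\end{remark}

\section{Tightness of the outer bound}

Although the log-concave cone is larger than the Gaussian cone, Theorem \ref{thm:main} limits the difference. Distances below are Euclidean.

\begin{thm}[Distance to the Gaussian cone]\label{thm:dist}
Let $n\ge3$, and for each $i\in\N$ choose $i'\ne i$. There is $C=C(d,n)$ such that every $g\in\LC_{d,n}$ satisfies
\[
\operatorname{dist}(g,\G_{d,n})\le C\sum_{i\in\N}\Delta_g\big(i,\,i',\,\N\setminus\{i,i'\}\big).
\]
\end{thm}
\begin{IEEEproof}
The left side is continuous and sublinear in $g$, and the right side is linear. So we may assume $g\in\Lambda_{d,n}$. Let $T=T(X_1,\ldots,X_n)$. The distance is at most $C$ by the Gaussian comparison. It is also at most $CT$, by comparison with independent Gaussian variables that have the same individual entropies. Writing $\Delta_i$ for the $i$th summand,
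\[
T\le\sum_iI(X_i;X_{\N\setminus i})\le\sum_i[\,I(X_i;X_{i'})+\Delta_i\,].
\]
By Theorem \ref{thm:main}, $\min\{1,T\}\le C\sum_i\Delta_i$.
\end{IEEEproof}

\begin{cor}[Repeated variables]
Let $\hat g$ be obtained from a rank function $g$ by replacing each element with three identical copies. Then $\hat g\in\LC_{d,3n}$ if and only if $\hat g\in\G_{d,3n}$.
\end{cor}
\begin{IEEEproof}
If $i'$ is another copy of $i$, every summand in Theorem \ref{thm:dist} vanishes.
\end{IEEEproof}

By contrast, $\hat g\in\EC_{3n}$ for every discrete entropy function $g$. Our last theorem is a converse, for matroids, to the inner bounds of \cite{CGY}.

\begin{thm}[Matroids]\label{thm:matroid}
Let $r$ be the rank function of a connected matroid on $\N$. The following are equivalent.
\begin{enumerate}
\item $r\in\LC_{d,n}$.
\item $r\in\G_{d,n}$.
\item $kr$ is v-representable for some integer $k$ with $1\le k\le d$.
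\end{enumerate}
\end{thm}

Write $\nu(\alpha)=|\alpha|-r(\alpha)$. If $B$ is a basis of $\alpha$ and $i\in\alpha\setminus B$, let $C(i,B)$ be the circuit contained in $B\cup i$. The next lemma is a form of Nguyen's theorem that connected matroids are extremal polymatroids \cite{Nguyen}.

\begin{lemma}\label{lem:nguyen}
Suppose that a rank function $f$ satisfies
\begin{equation}\label{eq:circuits}
f(\alpha)=\sum_{i\in\alpha\setminus B}f(C(i,B))
\end{equation}
for every $\alpha$ and every basis $B$ of $\alpha$. Then $f$ is a multiple of $\nu$.
\end{lemma}
\begin{IEEEproof}
Let $i$ belong to a circuit $\gamma$, and extend $\gamma\setminus i$ to a basis of $\N$. It is also a basis of $\N\setminus i$, so \eqref{eq:circuits} gives $f(\gamma)=f(\N)-f(\N\setminus i)$. Any two elements of a connected matroid lie in a common circuit. So $f$ takes one value on all circuits, and \eqref{eq:circuits} finishes the proof.
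\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:matroid}]
By \cite{CGY} and \eqref{eq:chain}, 3) implies 2), and 2) implies 1). Assume 1). If $\nu(\N)\le1$, the matroid is a circuit or a single element, and is representable over $\R$. So let $\nu(\N)\ge2$.

\emph{Reduction to Gaussians.} Let $S_g$ be the sum of all those expressions $I_g(\alpha;\beta|\gamma)$, with $\alpha,\beta,\gamma$ disjoint, that vanish at $r$. Let $T_g(\alpha)=\sum_{i\in\alpha}g(i)-g(\alpha)$. Since $S_r=0<T_r(\N)$, no inequality $S_g\ge cT_g(\N)$ with $c>0$ holds on $\Lambda_{d,n}$. Hence there is a sequence of functions $g\in\Lambda_{d,n}$ along which
\[
t:=T_g(\N)>0,\qquad S_g=o(t).
\]
Pass to a subsequence along which the lengths $d_i$ are constant and $T_g/t$ converges.

For a basis $B$ of $\alpha$, the following quantities are sums of conditional mutual informations that vanish at $r$, and so are $o(t)$:
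\begin{equation}\label{eq:small}
T_g(B),\qquad T_g(B\cup i)-T_g(C(i,B)),\qquad\sum_{i\in\alpha\setminus B}h(X_i|X_B)-h(X_{\alpha\setminus B}|X_B).
\end{equation}
Thus the limit of $T_g/t$ satisfies \eqref{eq:circuits}, and equals $\nu/\nu(\N)$.

The dual matroid is connected and has rank at least two, so it has a circuit with at least three elements. Hence our matroid has a minor consisting of three parallel elements. In other words, $\Delta_r(i,j,l|\gamma)=0$ and $I_r(i;j|\gamma)=1$ for suitable $i,j,l,\gamma$. Theorem \ref{thm:main} now gives $\min\{1,t\}=o(t)$, so $t\to\infty$. By the Gaussian comparison, we may replace each law in the sequence by a Gaussian one. Normalise its covariance $K$ to have identity diagonal blocks.

\emph{Counting small eigenvalues.} The eigenvalues $\lambda$ of each $K_\alpha$ lie between $e^{-O(t)}$ and $n$. List them in order, and pass to a subsequence along which every $-t^{-1}\log\lambda$ converges. Call an eigenvalue \emph{small} if this limit is positive, and let $f(\alpha)$ count the small eigenvalues of $K_\alpha$.

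We use the following observation. Suppose that a positive definite matrix $M$ with at most $n$ blocks has block-diagonal part $M_0$, and $|M|/|M_0|=e^{-o(t)}$. Since $M\preceq nM_0$, we also have $M\succeq e^{-o(t)}M_0$. So $M$ and $M_0$ have equally many small eigenvalues.

Applied to the first two quantities in \eqref{eq:small}, this gives $f(B)=0$ and $f(B\cup i)=f(C(i,B))$. As $\|K_B^{-1}\|=e^{o(t)}$, eliminating $K_B$ is a congruence with condition number $e^{o(t)}$. So $f(\alpha)$ counts the small eigenvalues of the Schur complement of $K_B$ in $K_\alpha$, and $f(B\cup i)$ counts those of its $i$th diagonal block. The observation, applied to the third quantity in \eqref{eq:small}, shows that $f$ satisfies \eqref{eq:circuits}.

Hence $f=k\nu$ for an integer $k$. We have $k\ge1$ because $|K|=e^{-(2+o(1))t}$. By interlacing, $k=f(\N)-f(\N\setminus i)\le d$.

\emph{Obtaining a representation.} Consider the compact semialgebraic set of positive semidefinite matrices with identity diagonal blocks of sizes $d_i$. Let $\rho_\alpha=\sum_{i\in\alpha}d_i-k\nu(\alpha)$, and let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues. Define the polynomials
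\[
u(K)=\sum_\alpha e_{\rho_\alpha+1}(K_\alpha),\qquad w(K)=\prod_\alpha e_{\rho_\alpha}(K_\alpha).
\]
Along our sequence, $u$ decays exponentially in $t$ while $w\ge e^{-o(t)}$. If $w$ vanished wherever $u$ does, the \L ojasiewicz inequality \cite[Section 2.6]{BCR} would give $w^L\le C'u$ for some constants $L$ and $C'$, which is impossible. So some matrix $K$ in the set has $u(K)=0<w(K)$. This means that $\dim\ker K_\alpha=k\nu(\alpha)$ for every $\alpha$.

For this $K$, the vectors of $\ker K$ supported on the blocks in $\alpha$ form $\ker K_\alpha$, since $K$ is positive semidefinite. The projection $R_i$ of $\ker K$ onto the $i$th block therefore has dimension $k\nu(\N)-k\nu(\N\setminus i)=k$. Let $E_i$ be the image of $R_i$ in $(\bigoplus_jR_j)/\ker K$. Then
\[
\dim\sum_{i\in\alpha}E_i=k|\alpha|-k\nu(\alpha)=kr(\alpha),
\]
which proves 3).
\end{IEEEproof}

\begin{cor}[Scalar variables]
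The rank function of a matroid, connected or not, lies in $\LC_{1,n}$ if and only if the matroid is representable over $\R$.
\end{cor}
\begin{IEEEproof}
Sufficiency is the inner bound of \cite{CGY}. For necessity, restrict to each connected component and apply Theorem \ref{thm:matroid} with $d=1$.
\end{IEEEproof}

For example, the Fano matroid is a multiple of the entropy function of seven bits, but it does not lie in the closed cone generated by log-concave densities on $\R^7$.

\section{Conclusion}

For vectors of bounded length, log-concavity imposes linear information inequalities of its own as soon as there are four variables. The resulting cone is then strictly larger than the Gaussian cone. The two cones nevertheless contain the same matroids, and they agree on rank functions in which each element occurs three times.

Our constants depend on the dimension, and the use of compactness leaves them inexplicit. In particular, we do not know whether the union of the cones $\LC_{d,n}$ over all $d$ is dense in $\EC_n$ for $n\ge4$.

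\end{document}
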